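\documentclass[journal,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Compressed Multitone Estimation With Unknown Complex Gains:\\
Stable Identification Below Three Outputs per Tone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sum of $K$ tones is determined by $2K$ consecutive samples, but its reconstruction over a much
longer aperture can amplify noise exponentially in $K$. We ask how much of this instability remains
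when $L$ samples are compressed to $m=2K+d$ freely designed linear outputs. The tones may be damped
or undamped, with arbitrary gains and no frequency separation. For $d\ge1$, we construct sketches
whose worst-case noise amplification is at most $(eL/d)^{O(L/d)}$. Hence $(2+\eps)K$ outputs give
amplification independent of $K$ when $L/K$ is bounded. A second construction gives amplification
quasi-polynomial in $L$ at every aperture, for fixed $\eps$. Conversely, if damping is allowed,
$d\le K$, and $L/K$ exceeds an absolute constant, every sketch amplifies noise by at least
$(L/K)^{\Omega(K/(d+1))}$. In this range, with $L/K$ bounded, the optimal logarithmic amplification
is therefore of order $K/(d+1)$, up to a logarithmic factor in that ratio. The stable designs are
atypical: for fixed $\eps$ and large $K$ and $L/K$, a uniformly random sketch with at most
$(3-\eps)K$ outputs has exact undamped aliases with probability exponentially close to one. The
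constructions are randomized, and no efficient decoder is claimed.
\end{abstract}

\begin{IEEEkeywords}
Frequency estimation, data compression, global identifiability, Prony's method, off-grid compressed
sensing, Fisher information, experiment design.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{G}{lobal} identification of $K$ tones has two natural output counts. Prony's method
needs $2K$ samples, and no linear sketch can use fewer. A dimension count guarantees that a generic
sketch identifies undamped tones only from $3K$ outputs onward, because each tone carries three real
parameters. For one tone, Rasooli \cite{Rasooli} showed that this gap has a cost: identification
with two outputs sacrifices Fisher information, whereas with three the supremum of the information
is unaffected. For many tones the possible cost is far larger, since consecutive samples are
exponentially ill conditioned in $K$. This paper asks whether useful identification begins at two
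outputs per tone or at three.

The two ends of the problem are well studied. Algebraic recovery and uniqueness at the minimal count
are classical \cite{Prony,Wax,Vetterli}, and their sensitivity to noise is understood
\cite{Moitra,Batenkov}. Random measurements give recovery guarantees when their number exceeds $K$
by logarithmic factors, with frequency separation \cite{Tang,Ramasamy} or without it \cite{Cai}. If
frequencies lie on a grid of $O(K)$ points, the signals form a finite union of subspaces, and a union
bound gives stability with $(2+\eps)K$ random outputs \cite{Baraniuk,Blumensath}. We show that this
conclusion is false off the grid. We know of no earlier design with fewer than $3K$ outputs and a
subexponential amplification bound for all $K$-tone signals at large $L/K$.

There are three contributions.
\begin{enumerate}
\item We prove that $(2+\eps)K$ outputs stably identify all sums of $K$ damped or undamped tones.
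For fixed $\eps$, the amplification is bounded when $L=O(K)$ and is quasi-polynomial in $L$ in
general. The sketch is a decaying taper followed by a Gaussian matrix.
\item We prove a converse for all linear sketches when damping is allowed and $L/K$ exceeds an
absolute constant. Exponential instability at exactly $2K$ outputs is unavoidable. For bounded
$L/K$, the two results determine the logarithm of the optimal amplification throughout
$2K\le m<3K$, up to one logarithmic factor.
\item We prove that, for large $K$ and $L/K$, the same Gaussian matrix without the taper has exact
aliases with high probability at $(3-\eps)K$ outputs. Three outputs per tone is thus the threshold
for isotropic sketches, while two is the threshold for designed ones.
\end{enumerate}

All three results concern how the span of $2K$ tones moves with the tones. Without a taper, each
frequency supplies a separate direction in which to steer a signal into the kernel of the sketch.
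After a taper, the span depends appreciably on only a few local moments of the tone locations.
Table~\ref{tab:prior} compares the results with the nearest earlier work.

\begin{table*}[t]
\caption{Closest earlier results and the questions that they leave.}
\label{tab:prior}
\centering\footnotesize
\begin{tabular}{@{}p{0.21\textwidth}p{0.37\textwidth}p{0.35\textwidth}@{}}
\toprule
Line of work & Known & Addressed here\\
\midrule
Single-tone design \cite{Rasooli}
& Identification has a positive information price at two outputs and is generic from three.
& The growth with $K$ of the cost of identification between $2K$ and $3K$ outputs.\\[2pt]
Consecutive samples \cite{Prony,Moitra,Batenkov}
& The minimal count suffices, with exponential sensitivity for clustered tones.
& Whether any other linear sketch avoids this sensitivity.\\[2pt]
Random off-grid sketches \cite{Tang,Ramasamy,Cai}
& Recovery with logarithmic oversampling; $O(K\log^2L)$ outputs need no separation.
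& Stability at every fixed ratio $m/K>2$, and failure of isotropic sketches below ratio three.\\[2pt]
Finite unions of subspaces \cite{Baraniuk,Blumensath}
& Random sketches are stable when the subspaces are few enough.
& A continuous family of subspaces whose union has dimension larger than the output space.\\
\bottomrule
\end{tabular}
\end{table*}

\section{Experiment and Secant Gain}
Let $a_L(z)=(1,z,\ldots,z^{L-1})^{\mathsf T}$ and $L\ge2K$. A \emph{$K$-tone signal} is
\begin{equation}
x=\sum_{j=1}^K\alpha_ja_L(z_j),\qquad \alpha_j\in\C,\quad |z_j|\le1 .
\end{equation}
It is \emph{undamped} if every node $z_j=e^{i\omega_j}$ lies on the unit circle. We observe
$B(x+W)$, where $B\in\C^{m\times L}$ has full row rank and $W\sim\CN(0,\sigma^2I_L)$. As in
\cite{Rasooli}, whitening replaces $B$ by $C=(BB^*)^{-1/2}B$, so that $CC^*=I_m$.

Let $\mathcal P_k$ be the set of monic polynomials of degree $k$ with all roots in the closed unit
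disk. For $p\in\mathcal P_k$, let $V_p$ be the $k$-dimensional space of sequences with transform
\begin{equation}
X(z)=\sum_{n\ge0}x_nz^{-n}=\frac{zR(z)}{p(z)},\qquad \deg R<k .
\label{eq:transform}
\end{equation}
For $k\le L$, let $\mathcal S_k\subset\C^L$ collect the first $L$ samples of all these sequences.
Each sample is a continuous function of $p$ and the first $k$ samples, so $\mathcal S_k$ is closed.
By partial fractions, it is the closure of the set of $k$-tone signals. Define the \emph{secant
gain} and its optimum by
\begin{equation}
\gamma(C)=\inf_{0\ne x\in\mathcal S_{2K}}\frac{\|Cx\|}{\|x\|},\qquad
\gamma_{L,K,m}=\sup_{CC^*=I_m}\gamma(C).
\end{equation}
Thus $\gamma(C)$ is the best constant in $\|C(x-x')\|\ge\gamma\|x-x'\|$ over all pairs of $K$-tone
signals. Throughout, $d=m-2K$ is the number of surplus outputs.

\subsection{Statistical Meaning}
The Kullback--Leibler divergence between two signals is $\|C(x-x')\|^2/\sigma^2$. Compression
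therefore retains at least the fraction $\gamma^2$ of every divergence. Letting $x'\to x$ shows that
the Fisher matrices for nodes and gains satisfy
\begin{equation}
\mathcal I_C\succeq\gamma(C)^2\,\mathcal I_{\rm full}
\end{equation}
at every parameter value. If $\gamma(C)>0$, a least-squares fit $\widehat x\in\mathcal S_K$ to
$Cx+e$ obeys $\|\widehat x-x\|\le2\|e\|/\gamma(C)$. In the Gaussian experiment this gives
\begin{equation}
\mathbb E\|\widehat x-x\|^2\le4m\sigma^2/\gamma(C)^2 .
\label{eq:risk}
\end{equation}
Conversely, taking $e=C(x'-x)/2$ shows that no decoder has a worst-case ratio of error to $\|e\|$
below $1/\gamma(C)$. We call $1/\gamma(C)$ the \emph{noise amplification}.

For comparison, the signal $x_n=\binom n{2K-1}$ belongs to $\mathcal S_{2K}$. It shows that keeping
the first $m$ samples has gain at most $\sqrt m\,(m/L)^{2K-1}$.

\section{Tapered Sketches: Stability Near Two Outputs per Tone}
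\begin{theorem}[Achievable gain]\label{thm:ach}
There is an absolute constant $\kappa$ such that, for all $K\ge1$ and $2K<m\le L$,
\begin{align}
\log\frac1{\gamma_{L,K,m}}&\le\kappa\,\frac Ld\log\frac{eL}d,\label{eq:achA}\\
\log\frac1{\gamma_{L,K,m}}&\le\kappa\Big(1+\frac Kd\Big)^2\log^7L.\label{eq:achB}
\end{align}
\end{theorem}

Take $m=\lceil(2+\eps)K\rceil$ with $\eps$ fixed and $L=O(K)$. Then \eqref{eq:risk} is
$O(K\sigma^2)$, uniformly over all $K$-tone signals. This is the order of the risk of an oracle that
has all $L$ samples and knows the nodes.

\emph{Proof mechanism.}
The sketch is $G\diag(w)$ with $G$ Gaussian, except for small $d$, where consecutive samples already
meet the bounds. Multiplying \eqref{eq:transform} by $p/q$ maps $V_p$ to $V_q$. This filter is
causal, so it does not use samples beyond the aperture. For the taper $w_n=r^{-n}$, it is close to
the identity whenever $p/q$ is close to one on $|z|=r$.

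Only about $(r-1)^{-1}$ local expansions are needed to describe $\log p$ on that circle, whatever
the degree of $p$. With $r-1$ slightly larger than $1/d$, the tapered signals therefore lie near a
small finite family of subspaces. Each has dimension exactly $2K$, and the $d$ surplus rows pay for a
union bound over the family. This proves \eqref{eq:achA}.

For large apertures an exponential taper loses too much energy. We use $w_n=(1+n)^{-A}$ and a
partition of the disk adapted to the nodes. Nodes are replaced one cell at a time, and notch filters
prevent distant clusters from magnifying the replacement error. This proves \eqref{eq:achB}.
Supplementary Lemmas~\ref{lem:filter}--\ref{lem:power} give the details.

\section{The Price of Too Few Surplus Outputs}
\begin{theorem}[Converse for every sketch]\label{thm:conv}
If $m<2K$, then $\gamma_{L,K,m}=0$. If $2K\le m\le L$, then
\begin{equation}
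\gamma_{L,K,m}^2\le\frac{d+1}{L-2K+1}.
\label{eq:trace}
\end{equation}
Both statements already hold for undamped signals. With damping allowed, there is an absolute
constant $\kappa_0\ge16$ such that, for $L\ge\kappa_0K$ and $0\le d\le K$,
\begin{equation}
\log\frac1{\gamma_{L,K,m}}\ge\frac{K}{512(d+1)}\log\frac LK .
\label{eq:conv}
\end{equation}
\end{theorem}

\emph{Proof mechanism.}
Inequality \eqref{eq:trace} is a trace bound. For \eqref{eq:conv}, group the nodes into $8(d+1)$
clusters and let each cluster move in its own small region. The signals with a prescribed sketch form
an analytic set. The maximum principle on this set pushes all but $d$ clusters to the boundaries of
their regions without decreasing a chosen holomorphic function. We choose a weighted resultant of
$R$ and $p$, which can remain large there only if the signal is exponentially large. See
Supplementary Lemma~\ref{lem:conv}.

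\begin{corollary}[Output--stability law]\label{cor:law}
(i) Fix $\Lambda\ge\kappa_0$. If $\kappa_0K\le L\le\Lambda K$ and $0\le d<K$, then
\begin{equation}
\frac{K}{512(d+1)}\le\log\frac1{\gamma_{L,K,m}}
\le\kappa_\Lambda\frac K{d+1}\log\frac{eK}{d+1},
\end{equation}
where $\kappa_\Lambda$ depends only on $\Lambda$.

(ii) Let $L\to\infty$ with $K/L\to\rho\in(0,1/2)$ and $m/L\to\mu$. Then
$\liminf\gamma_{L,K,m}>0$ if and only if $\mu>2\rho$. The threshold in (ii) is unchanged if only
undamped signals are allowed.
\end{corollary}

Part (i) combines \eqref{eq:achA} and \eqref{eq:conv}; at $d=0$ the upper bound comes from
Lemma~\ref{lem:filter}(b). Part (ii) combines \eqref{eq:achA} with the first two statements of
Theorem~\ref{thm:conv}.

\section{Isotropic Sketches and Output Rank}
Call a sketch \emph{isotropic} if its row space is uniformly distributed on the Grassmannian.

\begin{theorem}[Isotropic sketches need three outputs per tone]\label{thm:haar}
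If $3K\le m\le L$, an isotropic sketch is almost surely injective on undamped $K$-tone signals.

For every $\eps\in(0,1)$ there is $\kappa_\eps$ with the following property. Suppose that
$K\ge\kappa_\eps$, $L\ge\kappa_\eps K$, and $m\le(3-\eps)K$. With probability at least $1-3e^{-K}$,
an isotropic sketch gives the same output for two distinct undamped $K$-tone signals. All their
frequencies can be taken at mutual distance at least $\pi/L$.
\end{theorem}

The first statement is the dimension count used for one tone in \cite{Rasooli}. A dimension count
cannot prove the second, because Theorem~\ref{thm:ach} supplies an open set of identifying designs
at the same ranks. Supplementary Lemma~\ref{lem:haar} constructs the alias. A small fraction of the
tones nearly cancels the sketch of the others, and a Newton iteration in the remaining frequencies
and gains makes the cancellation exact.

Fix $m/K$ strictly between two and three, and fix a large value of $L/K$. As $K\to\infty$, the
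matrix $G$ has exact aliases with probability tending to one, whereas $G\diag(w)$ has gain bounded
away from zero. The condition number of the taper stays bounded in this limit.
Table~\ref{tab:phase} summarizes the comparison.

\begin{table}[t]
\caption{Output-rank landmarks (fixed $0<\eps<1$, fixed large $L/K$, $K\to\infty$)}
\label{tab:phase}
\centering\footnotesize
\begin{tabular}{@{}p{0.25\columnwidth}p{0.34\columnwidth}p{0.30\columnwidth}@{}}
\toprule
Rank & Optimal amplification, damping allowed & Isotropic sketch, undamped tones\\
\midrule
$m<2K$ & Infinite & Aliased\\
$m=2K$ & $e^{\Theta(K)}$ & Aliased w.h.p.\\
$m=2K+o(K)$ & Unbounded & Aliased w.h.p.\\
$m=(2+\eps)K$ & Bounded & Aliased w.h.p.\\
$m\ge3K$ & Bounded & Injective a.s.\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and Limits}
A restriction on the nodes is essential. If they range over all of $\C$, the closure of the
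$2K$-tone signals is a secant variety of the rational normal curve. For $L\ge4K$ it has projective
dimension $4K-1$, so it meets the kernel of every sketch with $m<4K$ \cite{Harris}. Excluding growing
exponentials halves the number of outputs needed for stability.

Stability here refers to the signal and to the information available before compression. It does not
make unresolved frequencies resolvable. The constants are large, and the theorems should be read as
limits on what a sketch can do.

Several questions remain. We do not know whether the logarithmic factor in
Corollary~\ref{cor:law}(i) is needed, or whether the amplification can be polynomial in $L/K$ at a
fixed ratio $m/K<3$. The proof of \eqref{eq:conv} uses damped nodes, so only \eqref{eq:trace} is
established for the undamped class. Explicit matrices and a polynomial-time decoder with the
guarantees of Theorem~\ref{thm:ach} are also open.

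\section{Conclusion}
When the aperture is proportional to the number of tones, stable global identification begins just
above two outputs per tone. At large aperture ratios, isotropic sketches need three. With damping
allowed and a large fixed aperture ratio, $d<K$ surplus outputs divide the exponent of Prony's
instability by about $d+1$, and no linear sketch does substantially better.

\clearpage
\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\Roman{section}}
\renewcommand{\theHsection}{supp.\arabic{section}}
Put $k=2K$ and identify a sequence with its transform. For positive weights $w_n$, write
\[
\|X\|_{w,t}^2=\sum_{n<t}w_n^2|x_n|^2,\qquad\|X\|_w=\|X\|_{w,L}.
\]
The unweighted norm on $0\le n<t$ is $\|X\|_{[t]}$. Constants in $O(\cdot)$ and the constants
$\kappa_1,\kappa_2,\ldots$ are absolute. A Gaussian matrix has independent $\CN(0,1)$ entries.

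\emph{Imported results.}
\begin{enumerate}
\item[(I1)] An $a\times b$ Gaussian matrix has norm greater than $\sqrt2(\sqrt a+\sqrt b)+s$ with
probability at most $e^{-s^2}$ \cite{Davidson}.
\item[(I2)] If $H$ is $(k+d)\times k$ Gaussian, the unordered eigenvalues of $H^*H$ have density
$Z_{k,d}^{-1}\prod_j\lambda_j^de^{-\lambda_j}\prod_{j<l}(\lambda_j-\lambda_l)^2$, where
$Z_{k,d}=\prod_{j=0}^{k-1}(j+1)!\,(j+d)!$ \cite{Edelman}.
\item[(I3)] Every irreducible component of the zero set of $m$ holomorphic functions on a domain in
$\C^n$ has dimension at least $n-m$. A component of positive dimension is not compact. A holomorphic
function whose modulus attains its maximum on a component is constant there \cite{Chirka}.
\item[(I4)] If the frequencies $\omega_j$ are $2\pi\Delta$-separated on the circle and $I$ is an
interval of integers, then $\sum_{n\in I}|\sum_j\alpha_je^{in\omega_j}|^2$ differs from
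$|I|\,\|\alpha\|^2$ by at most $\|\alpha\|^2/\Delta$ \cite{Montgomery}.
\item[(I5)] Semialgebraic maps do not increase dimension, and the dimension of the domain is at most
that of the image plus the largest fibre dimension \cite{Bochnak}.
\end{enumerate}

\section{Causal Filters and Finite Covers}
Part (c) below is a form of the Bernstein inequality for model spaces; compare \cite{Dyakonov}.

\begin{lemma}[Filtering, extrapolation, and duration]\label{lem:filter}
(a) Let $\phi$ be analytic on $|z|\ge r$, including infinity. If $w_nr^n$ is nonincreasing on
$0\le n<t$, then
\[
\|\phi X\|_{w,t}\le\max_{|z|=r}|\phi(z)|\;\|X\|_{w,t}.
\]

(b) For $p\in\mathcal P_j$, the first $L$ coefficients of $z^j/p$ have absolute sum at most
$\binom{L+j-1}j\le L^j$. Keeping the first $m\ge k$ samples has gain at least
$\max\{8^{-L},(2L)^{-k}\}$.

(c) Let $p\in\mathcal P_k$ have all its roots $z_j$ in the open disk, and put
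\[
\mathcal D_p=\max_{|z|=1}\sum_j\frac{1-|z_j|^2}{|z-z_j|^2}.
\]
Then $\|X\|_{[\infty]}\le\sqrt2\,\|X\|_{[t]}$ for all $X\in V_p$ and $t\ge2\mathcal D_p$.
\end{lemma}

\begin{proof}
(a) The first $s$ coefficients of $\phi X$ depend only on the first $s$ coefficients of $X$.
Truncating $X$ and applying Parseval's identity on $|z|=r$ proves the inequality for the squared
weights $r^{-2n}1_{n<s}$. By monotonicity, $w_n^21_{n<t}$ is a nonnegative combination of these.

(b) The coefficients of $\prod_l(1-z_l/z)^{-1}$ are dominated by those of $(1-1/z)^{-j}$, which
gives the first claim. For $X\in V_p$ with $p\in\mathcal P_k$, the sequence $z^{-k}pX$ is supported
on $n<k$. By (a), its norm is at most $2^k\|X\|_{[k]}$. Young's inequality now gives
$\|X\|_{[L]}\le2^k\binom{L+k-1}k\|X\|_{[k]}$, and the binomial coefficient is at most
$\min\{4^L,L^k\}$.

(c) In the variable $u=1/z$, we have $X=\widetilde R(u)/\prod_j(1-z_ju)$ with
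$\deg\widetilde R<k$. Let $\Theta(u)=\prod_j(u-\bar z_j)/(1-z_ju)$. On $u=e^{i\theta}$,
\[
X^\#:=\Theta\,\bar u\,\overline X
=\frac{u^{k-1}\overline{\widetilde R(u)}}{\prod_j(1-z_ju)}
\]
extends analytically to the disk, so it has no negative Fourier coefficients. Therefore
\[
0\le\int\overline{X^\#}(-i\partial_\theta X^\#)\frac{d\theta}{2\pi}
=\int(|\Theta'|-1)|X|^2\frac{d\theta}{2\pi}-\sum_nn|x_n|^2 .
\]
Since $\max|\Theta'|=\mathcal D_p$ on the circle, we obtain
$\sum n|x_n|^2\le\mathcal D_p\sum|x_n|^2$. At most half of the energy lies at $n\ge2\mathcal D_p$.
\end{proof}

Call $\mathcal N\subset\mathcal P_k$ a \emph{$\delta$-cover for $w$} if, for every
$p\in\mathcal P_k$ and $X\in V_p$, there are $q\in\mathcal N$ and $X'\in V_q$ with
$\|X-X'\|_w\le\delta\|X\|_w$. The next lemma is the usual union bound over subspaces
\cite{Baraniuk,Blumensath}, combined with a singular-value estimate of the type in \cite{Edelman}.

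\begin{lemma}[From a cover to a sketch]\label{lem:cover}
Let $d\ge1$, $1\ge w_0\ge\cdots\ge w_{L-1}>0$, and $0<\delta\le(d/(33L))^2$. Suppose that $w$ has a
$\delta$-cover with at most $\delta^{-d/2}$ elements. Let $G$ be $m\times L$ Gaussian. With
probability at least $1-e^{-L}-\delta^{d/2}$, the whitening $C$ of $G\diag(w)$ satisfies
$\gamma(C)\ge\delta w_{L-1}$.
\end{lemma}

\begin{proof}
If $\lambda_1$ is the least eigenvalue in (I2), then $(\lambda_j-\lambda_1)^2\le\lambda_j^2$. The
density of the least eigenvalue at $s$ is thus at most
\[
ks^d\frac{Z_{k-1,d+2}}{Z_{k,d}}=\frac{m!\,s^d}{(k-1)!\,d!\,(d+1)!}.
\]
Integrating, and using $m!/(k-1)!\le m^{d+1}$, gives
\[
\Pr\{\lambda_{\min}\le s\}\le\Big(\frac{e^2ms}{(d+1)^2}\Big)^{d+1}.
\]
For $s=144\delta^2L$ this is at most $\delta^{d+1}$, because $144e^2<33^2$.

The tapered, truncated image of each $V_q$, $q\in\mathcal N$, is a $k$-dimensional subspace of
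$\C^L$. By a union bound and (I1), with the stated probability $\|G\|\le4\sqrt L$ and $G$ has least
singular value at least $12\delta\sqrt L$ on each of these subspaces. For $B=G\diag(w)$ and
$x\in\mathcal S_k$, it follows that
\[
\|Bx\|\ge\sqrt L\,\{12\delta(1-\delta)-4\delta\}\|X\|_w\ge4\delta\sqrt L\,\|X\|_w .
\]
Finally, $\|Cx\|\ge\|Bx\|/\|B\|$, $\|B\|\le4\sqrt L$, and $\|X\|_w\ge w_{L-1}\|x\|$.
\end{proof}

\section{The Exponential Taper}
The count below adapts the Kolmogorov--Tikhomirov method of quantizing successive local expansions
\cite{Kolmogorov}.

\begin{lemma}[Exponential-taper cover]\label{lem:exp}
Let $N\ge26$ be an integer, $h=8\pi/N$, and $0<\delta\le1/3$. The taper $w_n=(1+h)^{-n}$ has a
$\delta$-cover with
\begin{equation}
\log|\mathcal N|\le\kappa_1N\log^2\frac{1+k/N}{\delta}.
\label{eq:entropy}
\end{equation}
Consequently \eqref{eq:achA} holds.
\end{lemma}

\begin{proof}
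Put $r=1+h\le2$ and $\zeta_b=re^{2\pi ib/N}$ for $0\le b<N$. Consecutive points are within $h/2$ of
each other, and the disks $|z-\zeta_b|\le h/2$ cover the circle $|z|=r$. For $p\in\mathcal P_k$,
choose $\log p(\zeta_0)$ with imaginary part in $[0,2\pi)$, and continue this branch successively
to the disks $|z-\zeta_b|<h$. Write
\[
\log p(\zeta_b+hu)=\sum_{n\ge0}c_{b,n}u^n,\quad
\mu_b=\Big\lceil\sum_j\frac{h^2}{|\zeta_b-z_j|^2}\Big\rceil .
\]
For $n\ge1$ we have $nc_{b,n}=(-1)^{n-1}\sum_j(h/(\zeta_b-z_j))^n$. The distance $|\zeta_b-z_j|$ is
at least $h$, and at least $1/\pi$ times the angular distance between the two points. Hence
\begin{equation}
n|c_{b,n}|\le\mu_b\ \ (n\ge2),\qquad\sum_b\mu_b\le N+O(k).
\label{eq:mu}
\end{equation}

Let $\eta=\delta/20$ and $M_b=\lceil\log_2(\mu_b/\eta)\rceil$. The \emph{label} of $p$ records every
$\mu_b$ and every $c_{b,n}$ with $n\le M_b$, rounded to the lattice $\eta(\mathbb Z+i\mathbb Z)$.
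Let $\mathcal N$ contain one polynomial for each label that occurs.

If $p$ and $q$ have the same label, then on $|z-\zeta_b|\le h/2$,
\[
|\log p-\log q|\le2\sqrt2\,\eta+2\mu_b2^{-M_b}\le\delta/4 .
\]
Thus $|p/q-1|\le\delta$ on $|z|=r$. For $X\in V_p$, the sequence $X'=Xp/q$ lies in $V_q$, and
Lemma~\ref{lem:filter}(a) gives $\|X'-X\|_w\le\delta\|X\|_w$.

We now count labels. By \eqref{eq:mu}, there are at most $(O(1+k/N))^N$ sequences $(\mu_b)$. Fix
one. Each rounded coefficient with $n\ge2$ has $O(\mu_b^2/\eta^2)$ possible values. For the first
two coefficients, put $u=(\zeta_{b+1}-\zeta_b)/h$. Since $|u|\le1/2$,
\[
|c_{b+1,0}-c_{b,0}-uc_{b,1}|\le\mu_b,\qquad|c_{b+1,1}-c_{b,1}|\le\mu_b .
\]
Given the rounded pair at $b$, the rounded pair at $b+1$ therefore has $O(\mu_b^4/\eta^4)$ values.
The pair at $b=0$ has modulus $O(kN)$. For the fixed $(\mu_b)$, the logarithm of the number of
labels is thus
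\[
O\Big(\sum_b\log^2\frac{\mu_b}\eta+\log\frac{kN}\eta\Big).
\]
Concavity of $\log^2$ on $[e,\infty)$ and \eqref{eq:mu} give \eqref{eq:entropy}.

To prove \eqref{eq:achA}, set $\delta=(d/(33L))^2$ and $s=\log(1/\delta)$, so that
$1\le s\le7\log(eL/d)$. Choose an absolute $\theta\in(0,1)$ with
$\kappa_1\theta(2+\log(2/\theta))^2\le1/2$, and put $N=\lfloor\theta d/s\rfloor$.

If $N<26$, then $d=O(s)$, and the gain $8^{-L}$ from Lemma~\ref{lem:filter}(b) suffices. Otherwise
$N\ge\theta d/(2s)$, so $1+k/N\le2/(\theta\delta)$. Then \eqref{eq:entropy} is at most $ds/2$, and
Lemma~\ref{lem:cover} gives
\[
\log(1/\gamma_{L,K,m})\le s+hL=O(sL/d).\qedhere
\]
\end{proof}

\section{The Power Taper}
Define the \emph{load} of $p$ at center $c$ and scale $\ell$ by
\[
\mathcal L_p(c,\ell)=\sum_j\frac{\ell}{\ell+|z_j-c|}.
\]
The splitting in the next proof is Hermite--Walsh interpolation with prescribed poles \cite{Walsh}.

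\begin{lemma}[Replacement in one cell]\label{lem:replace}
Let $L\ge3$, $J\ge\log L$, $A=400J^2$, and $w_n=(1+n)^{-A}$. Let $p=p_0g$ and $q=p_0\widetilde g$
belong to $\mathcal P_k$, where $g$ and $\widetilde g$ are monic with all roots in $|z-c|\le\ell/2$.
Suppose that $\phi=g/\widetilde g-1$ satisfies $|\phi|\le\eta$ on $|z-c|\ge\ell$. Assume one of the
following:
\begin{enumerate}
\item[(i)] the disk $|z-c|<\ell$ lies in the unit disk;
\item[(ii)] $|c|=1$, $\ell\le1/2$, and either $\ell\le1/L$ or $\mathcal L_p(c,\ell)\le J$.
\end{enumerate}
Then $\|\phi X\|_w\le6\eta\|X\|_w$ for every $X\in V_p$.
\end{lemma}

\begin{proof}
Case (i) is Lemma~\ref{lem:filter}(a) with $r=1$. Assume (ii).

\emph{Early samples.} Put $t=\min\{L,\lfloor A/\ell\rfloor\}$ and $r=e^{A/t}\ge1+\ell$. Since
$w_{n+1}/w_n\le e^{-A/(n+2)}$, the sequence $w_nr^n$ is nonincreasing on $n<t$. Hence
\begin{equation}
\|\phi X\|_{w,t}\le\eta\|X\|_w .
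\label{eq:early}
\end{equation}
This finishes the proof if $t=L$. We may therefore assume that $t=\lfloor A/\ell\rfloor<L$ and
$\mathcal L_p(c,\ell)\le J$.

\emph{A notch filter for distant nodes.} Put $\Delta_j=|z_j-c|$ for the roots of $p$. Call a root
near if $\Delta_j\le4\ell$ and far otherwise, and factor $p=p_{\rm n}p_{\rm f}$ accordingly. The
load bound gives
\begin{equation}
\deg g\le\nu:=\deg p_{\rm n}\le5J,\qquad
\sum_{\rm far}\frac1{\Delta_j}\le\frac{5J}{4\ell}.
\label{eq:load}
\end{equation}
Let $v(z)=(z+c)/(z-c)$, whose real part has the sign of $|z|-1$. For each far root, put
$v_j=v(z_j)$ and $\beta_j=1/(8J\Delta_j)$. Define
\[
F(z)=\prod_{\rm far}\frac{v(z)-v_j}{v(z)-v_j+\beta_j}.
\]
On $|z|\ge1$ we have $\re(v-v_j)\ge0$, so $|F|\le1$. Moreover, $F$ is a constant multiple of
$p_{\rm f}/\prod(z-\pi_j)$, where $v(\pi_j)=v_j-\beta_j$ and hence $|\pi_j|<1$.

On $|z-c|\le2\ell$,
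\[
|v-v_j|=\frac{2|z-z_j|}{|z-c|\,\Delta_j}\ge\frac1{2\ell}.
\]
By \eqref{eq:load}, $|1/F-1|\le e^{5/16}-1<1/2$ there. Thus $F$ is analytic on this disk, with
$2/3\le|F|\le2$.

\emph{Splitting the error.} Let $\Psi=S/\widetilde g$, with $\deg S<\deg\widetilde g$, be the sum
of the principal parts of $\phi/F$ at the roots of $\widetilde g$. For $|z-c|\ge2\ell$,
\begin{equation}
|\Psi(z)|=\Big|\frac1{2\pi i}\oint_{|u-c|=\ell}\frac{\phi(u)\,du}{F(u)(z-u)}\Big|\le\frac{3\eta}2 .
\label{eq:Psi}
\end{equation}
The function $\phi_1=\phi-F\Psi$ is analytic on $|z-c|\le2\ell$. It is bounded by $4\eta$ on the
boundary of this disk, hence inside. On the rest of $|z|\ge1$, it is analytic and bounded by
$5\eta/2$. Lemma~\ref{lem:filter}(a) gives
\begin{equation}
\|\phi_1X\|_w\le4\eta\|X\|_w .
\label{eq:phi1}
\end{equation}
It remains to bound $F\Psi X$ on the samples $t\le n<L$.

\emph{The filtered signal is short.} The sequence $U=Fz^{-\nu}p_{\rm n}X$ belongs to $V_{p_1}$,
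where $p_1=z^\nu\prod(z-\pi_j)$. Write $v(\pi_j)=-\beta_j'+i\tau_j$. Since
$1+|v_j|^2\le4/\Delta_j^2$,
\[
\beta_j\le\beta_j'\le\beta_j+2/\Delta_j,\qquad1+\tau_j^2\le4/\Delta_j^2 .
\]
On the unit circle write $v(z)=i\tau$. Changing variables in the Poisson kernel gives
\begin{align*}
\frac{1-|\pi_j|^2}{|z-\pi_j|^2}
&=\frac{\beta_j'(1+\tau^2)}{(\tau-\tau_j)^2+\beta_j'^2}\\
&\le\frac{2(1+\tau_j^2)}{\beta_j'}+2\beta_j'\le\frac{69J}{\Delta_j}.
\end{align*}
By \eqref{eq:load}, $\mathcal D_{p_1}\le90J^2/\ell$. Put $t_0=\lceil180J^2/\ell\rceil$, so that
$2t_0\le t<L$. Lemma~\ref{lem:filter}(c) and (a) yield
\[
\|U\|_{[\infty]}\le\sqrt2\,2^{5J}\|X\|_{[t_0]}\le\sqrt2\,2^{5J}t_0^A\|X\|_w .
\]

\emph{Late samples.} We have $F\Psi X=Uz^\nu S/(p_{\rm n}\widetilde g)$. On $|z|=2$,
\eqref{eq:Psi} gives $|S|\le(3\eta/2)3^{5J}$. By Cauchy's estimates, the coefficients of $S$ have
absolute sum at most $3\eta\,3^{5J}$. The polynomial $p_{\rm n}\widetilde g$ has degree at most
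$10J$. Lemma~\ref{lem:filter}(b) and Young's inequality therefore give
\[
\|F\Psi X\|_{[L]}\le3\sqrt2\,\eta\,6^{5J}L^{10J}t_0^A\|X\|_w .
\]
For $n\ge t$ we have $w_n\le(2t_0)^{-A}$. Also $3\sqrt2\,6^{5J}L^{10J}\le2^A$, because
$J\ge\log L\ge1$. The weighted norm of $F\Psi X$ on $t\le n<L$ is thus at most $\eta\|X\|_w$.
Adding \eqref{eq:early} and \eqref{eq:phi1} completes the proof.
\end{proof}

We now summarize each cell by its low-order moments, as in the fast multipole method
\cite{Greengard}.

\begin{lemma}[Power-taper cover]\label{lem:power}
Let $L\ge3$, $J\ge\log^3L$, and $\delta=(33L)^{-2}$. The taper of Lemma~\ref{lem:replace} has a
$\delta$-cover with
\begin{equation}
\log|\mathcal N|\le\kappa_2\Big(\log^2L+\frac kJ\log^4L\Big),
\label{eq:entropy2}
\end{equation}
where $\kappa_2\ge1$. Consequently \eqref{eq:achB} holds.
\end{lemma}

\begin{proof}
To a half-open dyadic arc $I$ attach the box
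\[
\{\rho e^{i\omega}:\omega\in I,\ 1-|I|<\rho\le1\}.
\]
Its center $c$ is the midpoint of the arc, and its scale is $\ell=3|I|$. The box lies in
$|z-c|\le\ell/2$.

Given $p$, start with the $64$ boxes having $|I|=2\pi/64$. Split a box whenever $\ell>1/L$ and
$\mathcal L_p(c,\ell)>J/2$. A split produces two child boxes and the remainder
$1-|I|<\rho\le1-|I|/2$. Cut each remainder, and the initial central disk, in a fixed way into $O(1)$
cells. Each can be placed in a disk $|z-c|\le\ell/2$ satisfying (i) of Lemma~\ref{lem:replace}.
These cells and the unsplit boxes partition the closed unit disk.

In a generation with $\ell>1/L$, one root contributes a harmonic sum $O(\log L)$ to the loads of all
boxes. There are $O(\log L)$ such generations. The number of cells is therefore at most some
\[
N_*=O(1+k\log^2L/J)=O(L).
\]
Put $\eta=\delta/(12N_*)$ and $M=\lceil\log_2(8k/\eta)\rceil=O(\log L)$. The label of $p$ records
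the splitting forest, the number of roots in each cell, and the moments
\[
s_n=\sum_{z_j\in\text{cell}}\Big(\frac{z_j-c}\ell\Big)^n,\qquad1\le n\le M,
\]
rounded to a square lattice of spacing $\eta/(8M)$. There are $2^{O(N_*)}$ forests, and each
recorded number has $L^{O(1)}$ values. Choosing one polynomial for each label gives a set
$\mathcal N$ satisfying \eqref{eq:entropy2}.

Let $p$ and $q$ have the same label, and let $g,\widetilde g$ be their factors in one cell. These
have equal degree, and $|s_n|,|\widetilde s_n|\le k2^{-n}$ for all $n$. On $|z-c|\ge\ell$,
\[
\Big|\log\frac g{\widetilde g}\Big|\le\sum_{n\ge1}|s_n-\widetilde s_n|
\le\frac{\sqrt2\,\eta}8+2k2^{-M}\le\frac\eta2 .
\]
Hence $|g/\widetilde g-1|\le\eta$ there.

Replace the factors of $p$ by those of $q$, one cell at a time, multiplying the signal by
$g/\widetilde g$ at each step. Every intermediate polynomial has load at most
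$\mathcal L_p+\mathcal L_q$. This is at most $J$ at each unsplit box with $\ell>1/L$, so
Lemma~\ref{lem:replace} applies at every step. The final signal lies in $V_q$, with relative error
at most $(1+6\eta)^{N_*}-1\le\delta$. Thus $\mathcal N$ is a $\delta$-cover.

To prove \eqref{eq:achB}, suppose first that $d<2\kappa_2\log L$. Lemma~\ref{lem:filter}(b) gives
$\log(1/\gamma_{L,K,m})\le k\log(2L)=O((K/d)\log^2L)$. Otherwise take
$J=2\kappa_2(1+k/d)\log^3L$. Then \eqref{eq:entropy2} is at most
$d\log L\le(d/2)\log(1/\delta)$. Lemma~\ref{lem:cover} gives
$\gamma_{L,K,m}\ge\delta L^{-400J^2}$, which implies \eqref{eq:achB}.
\end{proof}

\section{The Maximum-Principle Converse}
\begin{lemma}[Universal loss]\label{lem:conv}
All statements of Theorem~\ref{thm:conv} hold.
\end{lemma}

\begin{proof}
\emph{Trace bound.} Let $b_1,\ldots,b_L$ be the orthonormal DFT tones. If $Cb_1,\ldots,Cb_k$ are
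dependent, which is always so for $m<k$, the gain is zero. Otherwise let $\Pi$ project onto the
orthogonal complement of $Cb_1,\ldots,Cb_{k-1}$ in $\C^m$. Then
$\sum_{j\ge k}\|\Pi Cb_j\|^2=d+1$. For each $j\ge k$, we can write $\Pi Cb_j=Cx$, where $x$ is $b_j$
plus a combination of $b_1,\ldots,b_{k-1}$. This $x$ is an undamped $k$-tone signal of norm at least
one. The smallest term gives \eqref{eq:trace}.

\emph{A family of clustered signals.} Now let $d\le K$, and assume $\gamma=\gamma(C)>0$. Put
$N=8(d+1)$ and $n=\lfloor k/N\rfloor$. If $n<32$, then $K/(d+1)<128$. In that case
\eqref{eq:trace} gives $\gamma\le2\sqrt{K/L}\le(K/L)^{1/4}$, which implies \eqref{eq:conv}. Assume
$n\ge32$.

For $\tau\in(0,1/2)$, to be fixed below, consider the triangle
\[
\Omega=\{u\in\C:\tau\le\im u\le1-|\re u|\}.
\]
For $u\in\Omega^N$, set
\[
\zeta_j=e^{i(2\pi j+u_j)/N},\qquad p_u(z)=z^{k-nN}\prod_{j=1}^N(z-\zeta_j)^n .
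\]
We have $\tau/(2N)\le1-|\zeta_j|\le1/N$, and the argument of $\zeta_j$ is within $1/N$ of
$2\pi j/N$. At any point of the circle, the Poisson kernel of each $\zeta_j$ is $O(N/\tau)$. It is
$O(N/l^2)$ for a node $l\ge2$ sectors away. Hence $\mathcal D_{p_u}\le\kappa_3k/\tau$.

Fix $\tau=2\kappa_3k/L$, which is less than $1/2$ when $\kappa_0$ is large.
Lemma~\ref{lem:filter}(c) gives
\begin{equation}
\|X\|_{[\infty]}\le\sqrt2\,\|X\|_{[L]}\qquad(X\in V_{p_u},\ u\in\Omega^N).
\label{eq:short}
\end{equation}

Let $x(u,R)\in\C^L$ be the first $L$ samples of $zR/p_u$. It is an entire function of
$(u,R)\in\C^N\times\C^k$. Let $x^0$ be its value at the base point $u_j=i/2$, $R=1$. At that point
$|p_u|=|z^N-e^{-1/2}|^n\ge3^{-n}$ on the circle, so $\|x^0\|\le3^n$. Define
\[
\mathcal Z=\{(u,R)\in\Omega^N\times\C^k:Cx(u,R)=Cx^0\}.
\]
On $\mathcal Z$ we have $\|x\|\le3^n/\gamma$. The first $k$ samples and $p_u$ determine $R$
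continuously, so $\mathcal Z$ is compact.

\emph{Moving to the boundary.} Consider the entire function
\[
\Phi(u,R)=\prod_{j=1}^NR(\zeta_j)\,\tau^{-n(1+iu_j)^2}.
\]
It equals $\tau^{-nN/4}$ at the base point. Among the maximizers of $|\Phi|$ on $\mathcal Z$, choose
one with the most coordinates $u_j$ on $\partial\Omega$. We claim that at most $d$ of its
coordinates $u_j$ are interior.

Suppose that $s>d$ are interior, and freeze the others. The $m=k+d$ equations defining $\mathcal Z$
cut out an analytic subset of $(\operatorname{int}\Omega)^s\times\C^k$. By (I3), a component through
the maximizer has positive dimension, is not compact, and has $\Phi$ constant on it. The component is
bounded and relatively closed. Its closure thus contains a maximizer with another boundary
coordinate. This contradiction proves the claim.

\emph{Bounding the product.} Work at this maximizer. Put $p^*(z)=\prod_l(1-\bar\zeta_lz)^n$ and
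$f=R/p^*$. Since $|p^*|=|p_u|$ on the circle, the Hardy norm of $f$ is $\|X\|_{[\infty]}$. Also
\[
\prod_j|R(\zeta_j)|=E^n\prod_j|f(\zeta_j)|,\qquad E=\prod_{j,l}|1-\zeta_j\bar\zeta_l| .
\]
The open disks of radius $\tau/(2N)$ about the $\zeta_j$ are disjoint and lie in $1-2/N<|z|<1$. The
area integral of $|f|^2$ over this annulus is at most $(4\pi/N)\|f\|_{H^2}^2$. The mean-value
inequality gives $\sum_j|f(\zeta_j)|^2\le16N\tau^{-2}\|f\|_{H^2}^2$. By the arithmetic--geometric
mean inequality and \eqref{eq:short},
\begin{equation}
\prod_j|f(\zeta_j)|\le\Big(\frac{6\cdot3^n}{\tau\gamma}\Big)^N .
\label{eq:fprod}
\end{equation}

To bound $E$, put $t=1-1/N$ and observe that
\[
\prod_{j,l}|1-t\zeta_j\bar\zeta_l|
=\exp\Big(-\sum_{\nu\ge1}\frac{t^\nu}\nu\Big|\sum_j\zeta_j^\nu\Big|^2\Big)\le1 .
\]
Thus $E\le\prod_{j,l}|1-\zeta_j\bar\zeta_l|/|1-t\zeta_j\bar\zeta_l|$. Each off-diagonal ratio is at
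most $1/t$, and the $j$th diagonal ratio is at most $2\im u_j$. Since $t^{-N}\le4$,
\begin{equation}
E\le8^N\prod_j\im u_j .
\label{eq:Eprod}
\end{equation}

On $\Omega$, the function $H(u)=\re\{(1+iu)^2\}=(1-\im u)^2-(\re u)^2$ takes values in $[0,1]$ and
vanishes on the two slanted sides. Therefore $(\im u)\tau^{-H(u)}$ is at most $1$ on
$\partial\Omega$ and at most $1/\tau$ inside. The claim, \eqref{eq:fprod}, and \eqref{eq:Eprod}
give
\[
\tau^{-nN/4}\le|\Phi|\le\Big(\frac{6\cdot24^n}{\tau\gamma}\Big)^N\tau^{-nd}.
\]
Since $d\le N/8$, this yields $\gamma\le6\cdot24^n\tau^{n/8-1}$. For $n\ge32$ and $\kappa_0$ large,
the right side is at most $\tau^{n/16}$, and $\tau\le\sqrt{K/L}$. Finally $n\ge K/(8(d+1))$, which
proves \eqref{eq:conv}.
\end{proof}

\section{Exact Aliases of Isotropic Sketches}
We combine the iteration of Graves \cite{Graves} with successive cancellation of the kind used in
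sparse regression codes \cite{Venkataramanan}.

\begin{lemma}[Generic injectivity and aliasing]\label{lem:haar}
Both statements of Theorem~\ref{thm:haar} hold.
\end{lemma}

\begin{proof}
Realize the row space by a Gaussian matrix $B$. Nonzero undamped $2K$-tone signals, modulo complex
scaling, form a semialgebraic set of real dimension at most $6K-2$. Each imposes $2m$ independent
real linear conditions through $Bx=0$. By (I5), the noninjective matrices have positive codimension
when $m\ge3K$. This proves the first statement.

For the second, it suffices to find a nonzero separated combination of at most $2K$ undamped tones
in $\ker B$ and divide its terms into two groups. If $m<2K$, DFT tones supply one. Assume $m\ge2K$.
Put $k_2=\lceil\eps K/4\rceil$ and $k_1=2K-k_2$. For $K\ge12/\eps$, we have $3k_1-2m\ge\eps K$.

\emph{Movable tones.} Let $b(\omega)=L^{-1/2}a_L(e^{i\omega})$ and
$\omega_j=2\pi j\lfloor L/k_1\rfloor/L$ for $0\le j<k_1$. The matrix $A_0=[b(\omega_j)]_j$ has
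orthonormal columns. Put $D=\diag(n-(L-1)/2)_{n<L}$ and $A_s=(iD/L)^sA_0$, so that
$\|A_s\|\le2^{-s}$. For $\xi=(u,t)\in\C^{k_1}\times\R^{k_1}\cong\R^{3k_1}$, define
\begin{equation}
x(\xi)=\sum_j(1+u_j)e^{it_jD/L}b(\omega_j)=\sum_{s\ge0}\frac{A_s\{(1+u)t^s\}}{s!},
\label{eq:series}
\end{equation}
with entrywise products in braces. This is an undamped signal with frequencies $\omega_j+t_j/L$. Its
derivative at zero is the real-linear map $H\xi=A_0u+A_1t$.

By (I4), $A_0^*\diag(1_I)A_0$ is within $2k_1/L$ of $(|I|/L)I_{k_1}$ in operator norm, for every
interval $I$ of samples. Summation by parts gives
\[
A_0^*A_1=O(K/L),\qquad A_1^*A_1=\tfrac1{12}I_{k_1}+O(K/L).
\]
Hence $\|H\xi\|\ge\|\xi\|/4$ when $L/K$ is large.

\emph{Small residuals can be removed.} Apply (I1) to $B$ on the range of each $A_s$, with deviation
$\sqrt{K+s+1}$. Except with probability $e^{-K}$,
\begin{equation}
\|BA_s\|=O(\sqrt K)\quad\text{uniformly in }s\ge0 .
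\label{eq:BAs}
\end{equation}

Let $H^{\mathsf T}$ be the real adjoint of $H$. For a fixed unit vector $y\in\C^m$, the vector
$H^{\mathsf T}B^*y$ is Gaussian in $\R^{3k_1}$ with covariance at least $I/32$. Bounding its density
and the volume of an $\ell_1$ ball gives
\[
\Pr\{\|H^{\mathsf T}B^*y\|_1\le2\eta K\}\le(\kappa_4\eta)^{3k_1}.
\]
Under \eqref{eq:BAs}, this $\ell_1$ norm is $O(K)$-Lipschitz in $y$. Take a net of the unit sphere
whose mesh is a small absolute multiple of $\eta$. It has at most $(\kappa_5/\eta)^{2m}$ points, and
the union bound over it is $e^{O(K)}\eta^{\eps K}$. This is at most $e^{-K}$ for a small
$\eta=\eta(\eps)<1$. Outside the two exceptional events,
$\|H^{\mathsf T}B^*y\|_1\ge\eta K\|y\|$ for all $y$. By duality, every equation $BH\xi=e$ has a
solution with
\begin{equation}
\|\xi\|_\infty\le\|e\|/(\eta K).
\label{eq:solve}
\end{equation}

By \eqref{eq:series} and \eqref{eq:BAs}, the remainder $B\{x(\xi)-x(0)-H\xi\}$ is
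$O(\rho K)$-Lipschitz from $\ell_\infty$ to $\ell_2$ on the cube $\|\xi\|_\infty\le\rho\le1/2$.
Choose $\rho=\rho(\eps)$ so that this constant is at most $\eta K/2$.

Let $\|e\|\le\rho\eta K/2$. Starting from $\xi=0$, repeatedly add the solution \eqref{eq:solve} for
the current residual $e-B\{x(\xi)-x(0)\}$. Each step at least halves the residual, and the steps have
total length at most $\rho$. The limit lies in the cube and satisfies
\begin{equation}
B\{x(\xi)-x(0)\}=e .
\label{eq:exact}
\end{equation}

\emph{Producing a small residual.} Put $y_0=Bx(0)$, so that $\|y_0\|\le\kappa_6K$ under
\eqref{eq:BAs}, with $\kappa_6\ge1$. The images of the other $L-k_1$ DFT tones are independent
standard Gaussian vectors, independent of $y_0$. Form $k_2$ disjoint groups of
$M=\lfloor(L-k_1)/k_2\rfloor$ of them. Obtain $y_l$ from $y_{l-1}$ by subtracting its projection on
the best-aligned vector of group $l$.

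If $\vartheta$ is the angle between a fixed and a uniformly random complex line in $\C^m$, then
$(\sin\vartheta)^{2(m-1)}$ is uniform on $[0,1]$. Consequently,
\[
\mathbb E\,(\|y_{k_2}\|/\|y_0\|)^{2(m-1)}=(M+1)^{-k_2}.
\]
Put $\theta=\rho\eta/(2\kappa_6)$. By Markov's inequality, the ratio $\|y_{k_2}\|/\|y_0\|$ exceeds
$\theta$ with probability at most $\theta^{-6K}M^{-\eps K/4}$. This is at most $e^{-K}$ when
$L/K\ge\kappa_\eps$.

Outside all three exceptional events, $y_{k_2}=B\{x(0)-x''\}$ has norm at most $\rho\eta K/2$, where
$x''$ combines $k_2$ further DFT tones. Taking $e=-y_{k_2}$ in \eqref{eq:exact} gives
$B\{x(\xi)-x''\}=0$. The $2K$ frequencies lie within $1/(2L)$ of distinct DFT frequencies, so they
are $\pi/L$-separated. Their tones are linearly independent and $1+u_j\ne0$. Hence
$x(\xi)-x''\ne0$.
\end{proof}

\end{document}
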